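# A doubly exponential curse of dimensionality for model trees and forests built on CART partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

A model tree takes the partition produced by CART and fits a linear classifier in each leaf. We prove that this design can need a sample that is doubly exponential in the dimension $d$, even when the covariates are uniform on a cube and the regression function is infinitely differentiable. The bounds hold for every pruning and for the best possible linear leaves.

1. For one explicit quadratic regression function, a single model tree needs $\exp(\exp(\Omega(d)))$ observations to gain a fixed fraction of the Bayes advantage over guessing. Up to logarithms, its excess risk decays no faster than $n^{-8\cdot 2^{-d/2}}$.
2. For a second smooth function, a histogram reaches a small error with $O(2^d)$ observations. Every weighted vote of polynomially many (in $d$) bagged or subagged model trees has error near $1/2$ until $n$ reaches $\exp(\exp(\Omega(d)))$.
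3. For random forests of polynomial size that draw $q\gg\log^2 d$ features at each node, the same holds with $\exp(\exp(\Omega(\sqrt q)))$.

Partitions regrown under boosting weights are not covered.

**Keywords:** Model trees · CART · Subagging · Random forests · Sample complexity

## 1 Introduction

Decision trees are expected to cope with many covariates better than a fixed grid does, because they choose their cells from the data. Model trees add a linear model to every cell (Quinlan, 1992; Landwehr et al., 2005). Subagging (Bühlmann and Yu, 2002) and random forests (Breiman, 2001) combine many trees to make up for the defects of each one.

Qin and Huang (2023) bring these ideas together. Their Probit Model Tree (PMT) grows a CART partition and then fits a probit model in each leaf. Their SBPMT algorithm boosts such trees on several subsamples and takes a vote. Their consistency theorem rests on an analysis in which each round selects the best base classifier exactly, so it does not measure the cost of building the partition greedily. How large can that cost be on a smooth problem? Can leaf models and subagging recover it?

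We show that the cost can be a second exponential in the dimension, and that neither device recovers it in general. The mechanism is visible in the model

$$E[Y\mid X]=\frac1k\sum_{j=1}^kU_jV_j,\qquad X=(U_1,V_1,\dots,U_k,V_k)\ \text{uniform on }[-1,1]^{2k}. \tag{1}$$

No single split is informative at the root, so sampling noise decides where CART cuts. Once a cut exposes one product $U_jV_j$, that pair offers the only visible signal. CART keeps refining it until the signal left in a cell sinks to the noise level. By then a cell of $N$ observations has been divided into cells of about $\sqrt N$ observations, and only now can a second pair be exposed. After about $\log\log n$ pairs the data are used up.

A different construction shows the same effect for votes of many trees, with or without random feature selection. On these problems the greedy partition needs far more data than the partition into orthants, which ignores the data altogether.

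Section 2 reviews earlier work and Section 3 defines the estimators. Section 4 contains the results and the central argument. Section 5 discusses their limits. The remaining proofs are in the appendices.

## 2 Related works for greedy trees

Guarantees for CART usually assume an additive model (Scornet et al., 2015; Klusowski and Tian, 2024) or a sufficient decrease of impurity in every cell (Chi et al., 2022). Globally optimized trees attain near-minimax rates on broad smoothness classes (Xu et al., 2026).

The closest lower bound is that of Tan, Klusowski and Balasubramanian (2024). They show that greedy trees need $\exp(\Omega(d))$ observations for sparse functions of binary features that lack the merged staircase property. Their targets are sparse and ours are not. On the Boolean cube, however, an exponential sample already covers every input. The second exponential proved here comes from cutting continuous coordinates again and again.

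Tan, Agarwal and Yu (2022) prove squared-error lower bounds of order $n^{-2/(d+2)}$ for honest trees with constant leaves on additive models. Cattaneo et al. (2022) show very slow convergence at particular points, whereas our bounds concern the integrated error.

Several ingredients of our examples are classical. Greedy splits miss exclusive-or patterns (Devroye et al., 1996, Chapter 20), and trees fragment their data (Pagallo and Haussler, 1990). Biau et al. (2008) obtain an inconsistent greedy forest by using infinitely many stripes to draw splits away from a checkerboard. Our second construction borrows this idea of a decoy, but it is smooth and has uniform covariates. To our knowledge, the repeated square-root loss and the doubly exponential bounds are new.

## 3 Model trees on a CART partition

### 3.1 Growing the partition

We observe $n\ge3$ independent copies of $(X,Y)$, with $X$ uniform on $[-1,1]^d$ and $Y\in\{-1,1\}$. A *bag* consists of $m\le n$ of them, drawn uniformly with or without replacement. Let $\hat P$ be its empirical distribution.

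A *split* cuts a box $B$ along one coordinate into $B'$ and $B''$. It decreases the Gini impurity by $\hat\Delta^2/2$, where

$$\hat\Delta=\sqrt{\frac{\hat P(B')\hat P(B'')}{\hat P(B)}}\;\bigl|\bar Y_{B'}-\bar Y_{B''}\bigr|$$

and $\bar Y$ is the mean label in a box. We set $\hat\Delta=0$ if a side is empty. A split is *admissible* if each side holds at least $\ell$ points of the bag. The minimum leaf size $\ell\ge1$ is arbitrary.

> **Algorithm 1 (CART partition with $q$ candidate features).** Start from the cube. At each node:
>
> (a) Draw $q$ of the $d$ coordinates uniformly, independently of everything else.
>
> (b) Among the admissible splits on these coordinates, make one with the largest $\hat\Delta$. If there is none, the node is a leaf.

Ties, and the position of a threshold between neighbouring observations, are settled by any fixed rule. The case $q=d$ is CART (Breiman et al., 1984), and $q<d$ gives the trees of a random forest. The *entropy version* maximizes the information gain in step (b).

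### 3.2 The model

A *model tree* is obtained by pruning this tree in any way and placing a halfspace classifier, possibly constant, in each leaf. The pruning and the halfspaces may depend on all the data and even on the true distribution. This covers depth limits, cross-validated pruning, majority leaves, and PMT with any number of ProbitBoost iterations.

A *vote* is $\operatorname{sign}(\sum_{t=1}^M\alpha_tg_t)$, where each $g_t$ is a model tree grown on its own bag. The real weights $\alpha_t$ may be chosen with the same freedom. SBPMT with one boosting round is a vote, and so is Breiman's classification forest.

In a *regression model tree*, each leaf holds a monotone $[-1,1]$-valued function of an affine function. Examples are the leaf mean and the probit fit $2\Phi(\beta^Tx+\beta_0)-1$.

## 4 Theoretical analysis

### 4.1 Setup and notation

Write $f(x)=E[Y\mid X=x]$. A classifier $g$ has risk $L(g)=(1-E[fg])/2$, and the Bayes risk is $L^*=(1-E|f|)/2$. The letters $c,C$ denote positive absolute constants, and $c_d>0$ depends only on $d$.

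A box $B=\prod_i[c_i-h_i,c_i+h_i]$ has centre $c(B)$ and normalized volume $|B|=\prod_ih_i$. Let $F_B$ be the mean of a function $F$ over $B$. The *$F$-score* of a split with $|B'|=p|B|$ is

$$S_F=\sqrt{p(1-p)}\;|F_{B'}-F_{B''}|.$$

Put $\sigma^2=C_0\,d\log(2m)/m$ and $\tau^2=\max(\sigma^2,\ell/m)$. Call a bag *accurate* if

$$\Bigl|\sqrt{\hat P(B\times\{y\})}-\sqrt{P(B\times\{y\})}\Bigr|\le\sigma\quad\text{for all boxes }B\text{ and }y=\pm1 .$$

**Lemma 1.** *For a suitable absolute constant $C_0\ge2$, a bag is accurate with probability at least $1-2(2m+1)^{-d}$. For an accurate bag:*

*(i) every split of every box $B$ satisfies $\bigl|\hat\Delta-\sqrt{|B|}\,S_f\bigr|\le8\sigma$;*

*(ii) a split is admissible if both sides have volume at least $9\tau^2$;*

*(iii) a node of volume at most $K\tau^2$, with $K\ge1$, contains at most $CKd\log(2m)$ leaves.*

We use nothing else about the data.

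### 4.2 A single model tree

In this subsection $f$ is given by (1) with $d=2k\ge4$. The tree is grown on the whole sample, with the Gini criterion and $q=d$. Put

$$\kappa=d^{-2},\qquad \Omega=\{x:|x_i|\ge\kappa\text{ for all }i\},\qquad a=2^{23}k^2\kappa^{-4}\tau^2 .$$

An internal node is a *switch node* if it is the root, or if it is split in a different pair $(U_j,V_j)$ from its parent. A pair is *wide* in a box if both its half-lengths are at least $\kappa/2$ and both its centres are at most $\kappa/5$ in absolute value. It is *narrow* if both half-lengths are at most $\kappa/5$.

**Lemma 2.** *Suppose the sample is accurate. Let $B$ be a switch node that meets $\Omega$ and has $|B|\ge a$. Then every pair is wide or narrow in $B$. If $r$ pairs are narrow, then $|B|/a\le n^{2^{-r}}$.*

*Proof.* Let $i'$ be the partner of coordinate $i$, and put $s_i=|c_{i'}|h_i$ and $s^*=\max_is_i$. A split on coordinate $i$ has $2kS_f=2\sqrt{p(1-p)}\,s_i$. In a node of volume at least $a$, all midpoint splits are admissible. By Lemma 1, the chosen split therefore satisfies

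$$2\sqrt{p(1-p)}\,s_i\ \ge\ s^*-\lambda,\qquad \lambda=\lambda(B)=32k\sigma/\sqrt{|B|}. \tag{2}$$

*Step 1: CART changes pair only at the noise level.* We claim that at each node on the path to $B$, every coordinate outside the most recently cut pair has $s_i\le8\lambda$.

At the root all $s_i$ vanish. Cutting the same pair again preserves the claim, because the other pairs are unchanged and $\lambda$ increases. At a switch node the chosen coordinate has $s_i\le8\lambda$, so (2) gives

$$s^*\le9\lambda. \tag{3}$$

If $s^*\le8\lambda$, the claim passes to the children. Otherwise (2) gives $2\sqrt{p(1-p)}>7/8$, hence $1/4<p<3/4$. In both children $\lambda$ is then larger by a factor of at least $\sqrt{4/3}>9/8$, and the claim follows from (3).

*Step 2: wide or narrow.* Put $\theta=9\lambda$. The choice of $a$ gives

$$16\theta^2/\kappa^4\le0.16\,a/|B|, \tag{4}$$

so $2\theta/\kappa\le\kappa/5$. Since the node meets $\Omega$, we have $|c_i|+h_i\ge\kappa$ for every $i$. At a switch node, (3) gives $|c_{i'}|h_i\le\theta$ for every $i$.

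If $h_i\ge\kappa/2$, then $|c_{i'}|\le2\theta/\kappa$. Hence $h_{i'}\ge\kappa/2$ and $|c_i|\le2\theta/\kappa$, and the pair is wide. If both half-lengths are below $\kappa/2$, both centres exceed $\kappa/2$ in absolute value. Then both half-lengths are at most $2\theta/\kappa$, and the pair is narrow.

*Step 3: each narrow pair costs a square root.* Between consecutive switch nodes $B_1\supset B_2$ only one pair changes, and a narrow pair cannot become wide. If the pair passes from wide to narrow, then by (4)

$$\frac{|B_2|}{|B_1|}\le\frac{(2\theta(B_2)/\kappa)^2}{(\kappa/2)^2}\le\frac a{|B_2|}.$$

Thus $|B_2|/a\le\sqrt{|B_1|/a}$. At the root the ratio is $1/a\le n$. ∎

Linear leaves cannot recover the pairs that the partition has missed, by the following bound.

**Lemma 3.** *Let $\xi_1,\zeta_1,\dots,\xi_k,\zeta_k$ be independent and uniform on $[-1,1]$. Every halfspace classifier $g$ of these variables satisfies $\sum_j|E[\xi_j\zeta_jg]|\le7$.*

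**Theorem 1.** *Let $d=2k\ge4$, and grow the Gini CART tree on $n$ observations from (1). With probability at least $1-n^{-d}$, every model tree $g$ built on it satisfies*

$$\frac12-L(g)\ \le\ C\sqrt{\frac{\log\log n+\log d}{d}}\;\Bigl(\frac12-L^*\Bigr) \tag{5}$$

*and*

$$L(g)-L^*\ \ge\ c_d\,(\log n)^{-4}\,n^{-8\cdot2^{-d/2}}. \tag{6}$$

**Remark.**

1. By (5), a fixed fraction of the Bayes advantage requires $n\ge\exp(\exp(\Omega(d)))$. The best classifier that is constant on orthants has $E[fg]\ge1/(4\sqrt{2k})$ by Khintchine's inequality, while $E|f|\le1/(3\sqrt k)$. So the orthant histogram gains half of the Bayes advantage from $O(d2^d)$ observations.
2. The minimax excess risk for regression functions of Hölder smoothness $s$ has order $n^{-s/(2s+d)}$ (Yang, 1999). A regular histogram attains $n^{-1/(d+2)}$ for Lipschitz functions. The exponent in (6) is exponentially small in $d$, for one fixed polynomial. When $d=40$ it is $2^{-17}$, against $1/42$ for the histogram.

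### 4.3 Subagging and random forests

Model (1) is not suited to a lower bound for ensembles. Different bags can expose different pairs, and random feature selection can force a tree to abandon a pair early. We make two changes. Pairs are replaced by blocks in which any cut makes many coordinates informative. The blocks also become a decoy, and the label is determined mainly by a term that involves all of them.

**Theorem 2.** *Let $0<\varepsilon<1/10$ and $1\le q\le d$. Put $k=\lfloor d/2\rfloor$ if $q=d$, and $k=\lfloor\sqrt q\rfloor$ if $q<d$. Suppose $k\ge k_0(\varepsilon)$.*

*Then there is an infinitely differentiable $f:[-1,1]^d\to[-1,1]$, depending only on $(d,q,\varepsilon)$, with first partial derivatives bounded by $Cd/\varepsilon$, for which some classifier that is constant on orthants has risk at most $\varepsilon$. For this $f$, the following hold for the Gini and entropy versions of Algorithm 1, with any bag size and any minimum leaf size.*

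*(a) If $Md\log n\le e^{k/1000}$, every vote $\hat g$ of $M$ model trees has $E\,L(\hat g)\ge\frac12-\varepsilon$.*

*(b) If $d\log n\le e^{k/1000}$, the equally weighted average $\hat f$ of any number of regression model trees has $E(\hat f(X)-f(X))^2\ge1-6\varepsilon$.*

**Remark.**

1. The orthant histogram minimizes the training error over $2^{2^d}$ classifiers, so its expected risk is at most $\varepsilon+C\sqrt{2^d/n}$.
2. Let $M$ be polynomial in $d$ and $\log n$. This includes committees of size about $\ln^2n$, the threshold in Qin and Huang's generalization bound. Then (a) gives the following necessary sample sizes.

| Method | Observations needed for expected risk below $1/2-\varepsilon$ |
|---|---|
| Bagging or subagging ($q=d$) | $\exp(\exp(\Omega(d)))$ |
| Random forest, $q=\lfloor d/3\rfloor$ | $\exp(\exp(\Omega(d^{1/2})))$ |
| Random forest, $q=\lfloor\sqrt d\rfloor$ | $\exp(\exp(\Omega(d^{1/4})))$ |

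We now define $f$. Put $\varepsilon_0=\varepsilon/3$, $b=2\lfloor d/(2k)\rfloor$ and $D=kb$, so that $d/2\le D\le d$. Divide the first $D$ coordinates into $k$ blocks of size $b$. Step (a) of Algorithm 1 misses a given set of $b/2$ coordinates with probability at most

$$(1-q/d)^{b/2}\le e^{-k/4}. \tag{7}$$

*The decoy.* Let $P_j$ be the Legendre polynomials, normalized so that $\max_{[-1,1]}|P_j|=P_j(1)=1$. For $1\le j\le b$ put

$$Q_j=\Bigl(P_1+\tfrac1{20}P_{2j+1},\ P_2+\tfrac1{20}P_{2j+2}\Bigr),\qquad \varphi(x_1,\dots,x_b)=\sum_{i<j}\langle Q_j(x_i),Q_i(x_j)\rangle .$$

Let $F$ be $\varepsilon_0/d^2$ times the sum of $\varphi$ over the blocks. Then $|F|\le\varepsilon_0$.

*The signal.* Let $J$ consist of the first coordinate of each block. For $\omega\in\{\pm1\}^D$ put $\chi(\omega)=\chi_0(\omega)\prod_{i\in J}\omega_i$, where $\chi_0$ is a $\pm1$-valued function of the $\omega_i$ with $i\notin J$. It is chosen in Appendix F. Let $\psi:[0,1]\to[0,1]$ be smooth, zero near $0$ and one on $[\varepsilon_0/d,1]$, with $|\psi'|\le Cd/\varepsilon$. Define

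$$G(x)=\chi(\operatorname{sign}x_1,\dots,\operatorname{sign}x_D)\prod_{i\le D}\psi(|x_i|),\qquad f=F+(1-\varepsilon_0)G .$$

In a given box, a block has *damage* $w=\max_i(1-h_i)$ and *volume* $V=\prod_ih_i$, where $i$ runs over the block. Its *long* coordinates are the $b/2$ with the largest $h_i$, with ties broken by index. Put

$$\delta=\frac1{32(2b+3)^4},\qquad \Gamma=C_1d^5\,64^b/\varepsilon ,$$

and call $wV^6/\Gamma$ the *exposure* of the block.

**Lemma 4.** *For a suitable absolute constant $C_1\ge1$, the following hold in every box.*

*(i) Every split in a block has $F$-score at most the damage of the block.*

*(ii) On each long coordinate of a block, some split has $F$-score at least the exposure of the block.*

*(iii) If a split has a positive $F$-score that is at least a quarter of the largest $F$-score on its coordinate, then $\delta\le p\le1-\delta$.*

Call a block *broken* if its damage is at least $\delta$. The next lemma plays the role of Lemma 2.

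**Lemma 5.** *Let $k\ge k_0(\varepsilon)$ and $d\log n\le e^{k/1000}$. Fix any $\chi_0$ and an accurate bag. The unpruned tree has a family of nodes that partition the cube, some of them marked unlucky, such that:*

*(i) each has at most $k/20$ broken blocks;*

*(ii) each unmarked one contains at most $N_0=(d/\varepsilon)^C\,2^{24b}\log n$ leaves;*

*(iii) the unlucky ones have expected total volume at most $Cd^4e^{-k/4}\log n$, where the expectation is over the feature draws.*

To prove Theorem 2, we restrict the ensemble to the $2^D$ reflections of a random point. Lemma 5 implies that the restriction usually has so few leaves that it cannot correlate with $\chi$.

## 5 Discussion

Both theorems allow an oracle to choose the pruning and the leaf models, and Theorem 2(a) also lets it choose the voting weights. The loss is therefore caused by the partition. In particular, no amount of ProbitBoost inside the leaves can remove it.

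The results have the following limits.

- They do not cover trees regrown under boosting weights, or trees that choose splits by the fit of the leaf model. Of the three devices in SBPMT, boosting is the only one that our bounds leave as a possible remedy.
- Theorem 2(a) restricts the number of voters, although Theorem 2(b) does not. The asymptotic rate bound (6) is proved only for a single tree.
- The constants are large. The theorems describe growth in $d$ and $n$, and are not predictions for small data sets.

We prove no matching upper bound. We also do not know whether $\sqrt q$ can be replaced by $q$ in the bound for random forests.

## Appendix A. Lemma 1 proof

We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). For $m$ independent observations and a class of sets with shatter coefficient $\mathcal S$,

$$\Pr\Bigl(\sup_A\frac{|\hat P(A)-P(A)|}{\sqrt{\max(\hat P(A),P(A))}}>t\Bigr)\le8\,\mathcal S(2m)\,e^{-mt^2/4}.$$

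The ratio dominates $|\sqrt{\hat P(A)}-\sqrt{P(A)}|$. The sets $B\times\{y\}$ have $\mathcal S(2m)\le2(2m+1)^{2d}$. So for $t^2=Cd\log(2m)/m$ the probability is at most $(2m+1)^{-d}$.

A bag drawn without replacement is itself an independent sample. For a bag drawn with replacement, apply the bound to the full sample and then, conditionally, to the bag. Add the two deviations, using $\log(2n)/n\le\log(2m)/m$.

(i) Write $(\sqrt{P(B'\times\{1\})},\sqrt{P(B'\times\{-1\})})$ in polar coordinates $(\rho_1,\vartheta_1)$, and do the same for $B''$ with $(\rho_2,\vartheta_2)$. Then

$$\sqrt{|B|}\,S_f=\frac{\rho_1\rho_2}{\sqrt{\rho_1^2+\rho_2^2}}\,|\cos2\vartheta_1-\cos2\vartheta_2|,$$

and $\hat\Delta$ is the same function of the two empirical vectors. In each vector, the radial and tangential derivatives of this function are at most $2$ in absolute value. It is therefore $2\sqrt2$-Lipschitz in each vector. Each vector moves by at most $\sqrt2\sigma$, so the total change is at most $8\sigma$.

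(ii) Accuracy gives $|\sqrt{\hat P(B)}-\sqrt{|B|}|\le\sqrt2\sigma$. A box of volume at least $9\tau^2$ thus holds at least $m\tau^2\ge\ell$ points.

(iii) By the same inequality, the node holds at most $6Km\tau^2$ points. Every leaf created by a split holds at least $\ell$ points, and $m\tau^2/\ell\le m\sigma^2$. ∎

## Appendix B. Lemma 3 proof

Constant classifiers contribute zero, so let $g=\operatorname{sign}(\sum_jZ_j-t)$ with $Z_j=\alpha_j\xi_j+\beta_j\zeta_j$. Order the pairs so that $r_j=\alpha_j^2+\beta_j^2$ is nonincreasing, and put $R=\sum_{j\ge3}r_j$. The terms $j=1,2$ contribute at most $1/4$ each. Terms with $r_j=0$ vanish.

Fix $j\ge3$ with $r_j>0$, and deal the other indices alternately into two groups. In each group the $r_i$ sum to at least $\frac12(\sum_{i\ge2}r_i-r_j)\ge R/2$. So the sum of the $Z_i$ over each group has a log-concave density and variance at least $R/6$.

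A log-concave density is bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5). It is unimodal, so its total variation is twice its maximum. The convolution of the two densities is therefore $12/R$-Lipschitz.

Let $H$ be the distribution function of this convolution. Then $E[g\mid\xi_j,\zeta_j]=1-2H(t-Z_j)$ differs from an affine function of $Z_j$ by at most $12Z_j^2/R\le24r_j/R$. Affine functions are orthogonal to $\xi_j\zeta_j$, and $E|\xi_j\zeta_j|=1/4$. Hence the $j$th term is at most $6r_j/R$, and the sum is at most $6+1/2$. ∎

## Appendix C. Theorem 1 proof

Assume the sample is accurate, and let $X$ be an independent uniform point. Leaves are those of the pruned tree.

**Proof of (5).** Let $c$ be the centre of the leaf containing $X$. We first show that

$$E\|c\|^2\le C(\log\log n+\log d). \tag{8}$$

Stop each path at the first node $W$ that is a leaf or has volume below $2a$. Suppose $W$ meets $\Omega$ and is not the root. The last switch node strictly above $W$ has volume at least $2a$. By Lemma 2, at most $\log_2\log_2n$ of its pairs are narrow and the rest are wide. Only one pair has been cut since, so $\|c(W)\|^2\le2\log_2\log_2n+3$. The stopping nodes that miss $\Omega$ have total volume at most $1/d$, so they contribute at most $1$ to $E\|c(W)\|^2$.

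The centres along the path of $X$ form a martingale. A split with proportion $p$ adds conditional variance at most $p(1-p)$, which is at most the entropy of $(p,1-p)$. By the chain rule, the variance added below $W$ is at most the logarithm of the number of leaves in $W$. Lemma 1(iii) now gives (8).

On a leaf, let $(\bar u_j,\bar v_j)$ be the centre of pair $j$, and write

$$kf=\sum_j(U_j-\bar u_j)(V_j-\bar v_j)+\Lambda .$$

By Lemma 3, the first sum has conditional inner product at most $7$ with $g$. The affine remainder satisfies

$$E[\Lambda^2\mid\text{leaf}]\le\Bigl(\sum_j\bar u_j\bar v_j\Bigr)^2+\|c\|^2/3 .$$

Along the path, $\sum_j\bar u_j\bar v_j$ is a martingale started at zero. Its increments are no larger in absolute value than those of the centre, so its second moment is at most $E\|c\|^2$. Therefore

$$E[fg]\le\frac{7+\sqrt{\tfrac43E\|c\|^2}}{k}.$$

Finally, $E(kf)^2=k/9$ and $E(kf)^4\le k^2/25$. Hölder's inequality gives $E|f|\ge5/(27\sqrt k)$, and (5) follows from (8).

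**Proof of (6).** This time stop at the first node $W$ that is a leaf, has volume below $a$, or is a switch node with at least $k-1$ narrow pairs. Consider only stopping nodes that meet $\Omega$. By Lemmas 1(iii) and 2, each contains at most

$$N=c_d^{-1}\,n^{2^{1-k}}\log n$$

leaves. Each also has a wide pair. This is clear for the root. Otherwise, the last switch node strictly above $W$ has two wide pairs, and only one pair has been cut since.

Write $W=R_W\times W'$, where $R_W$ is the rectangle of a wide pair $(u,v)$. It has area at least $\kappa^2$, so

$$\sum_W\operatorname{Leb}(W')\le2^d\kappa^{-2}. \tag{9}$$

The surface $\Sigma=\{x\in\Omega:f(x)=0\}$ has positive area. For $z\in W'$, its slice in $R_W\times\{z\}$ consists of at most two monotone arcs of a hyperbola. Let $l_W(z)$ be the total length of their projections on the $u$-axis. On $\Omega$, all partial derivatives of $kf$ have absolute value in $[\kappa,1]$. The area formula for a graph therefore gives

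$$\sum_W\int_{W'}l_W(z)\,dz\ \ge\ \frac{\kappa}{\sqrt d}\operatorname{area}(\Sigma)\ \ge\ c_d. \tag{10}$$

The leaves cut the arcs of a slice into at most $2N$ pieces. The bounding rectangle of each piece lies in one leaf, up to a null set. We claim that a piece whose projection has length $\beta$ contributes at least $c_d\beta^5$ to the integral of $|f|\mathbf 1\{fg<0\}$ over the slice.

Write the piece as $v=\gamma(u)$, where $|\gamma'|\ge\kappa$ and $|\gamma''|\ge2\kappa$. After a reflection we may take $\gamma$ convex. Let $u$ range over the middle quarter of the projection and $t$ over $[\kappa\beta^2/256,\ \kappa\beta^2/128]$. Consider the two points

$$\bigl(u\pm\beta/8,\ \gamma(u\pm\beta/8)-t\bigr)$$

and their midpoint. All three lie in the bounding rectangle. The two points lie below the curve by $t$, and the midpoint lies above it by at least $\kappa\beta^2/128$. So $|f|\ge c_d\beta^2$ at all three.

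A halfspace and its complement are both convex, so $g$ misclassifies one of the three points. Each of the three maps from $(u,t)$ to a point is injective and preserves area. The parameter set has area at least $c_d\beta^3$, which proves the claim.

By convexity, a slice contributes at least $c_d\,l_W(z)^5N^{-4}$. Integrate over $z$, sum over $W$, and apply Hölder's inequality with (9) and (10). This gives

$$L(g)-L^*=E\bigl[|f|\mathbf 1\{fg<0\}\bigr]\ge c_dN^{-4},$$

which is (6). ∎

## Appendix D. Lemma 4 proof

Let $I\subset[-1,1]$ be an interval with centre $c$ and half-length $h$. If $\phi$ has mean zero on $[-1,1]$ and $|\phi|\le1$, then

$$|\phi_I|\le\min\{1,(1-h)/h\}\le2(1-h). \tag{11}$$

The mean of $(P_1,P_2)$ over $I$ is $(c,(3c^2+h^2-1)/2)$. If $|c|<(1-h)/3$, its second entry has absolute value at least $(1-h)/3$. So its norm is always at least $(1-h)/3$. Together with (11), this gives

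$$(1-h)/6\le\|(Q_j)_I\|\le3(1-h).$$

Fix a coordinate $i$ of a block, and average $\varphi$ over the other intervals $I_j$ of the box. Up to an additive constant, the result is

$$\pi(x_i)=\sum_{j\ne i}\langle Q_j(x_i),(Q_i)_{I_j}\rangle .$$

This polynomial has mean zero on $[-1,1]$ and degree at most $\nu=2b+2\le3b$. Its Legendre coefficients of orders $2j+1$ and $2j+2$ are the entries of $(Q_i)_{I_j}/20$. No coefficient exceeds $(2\nu+1)\|\pi\|_\infty$ in absolute value. With $w'=\max_{j\ne i}(1-h_j)$, we obtain

$$cw'/b\le\|\pi\|_\infty\le4.5\,bw' . \tag{12}$$

Put $K=\sup_{I_i}|\pi-\pi_{I_i}|$. Rescale $I_i$ to $[0,1]$ and let $\Pi(p)=\int_0^p(\pi-\pi_{I_i})$. The $\varphi$-score of the split at $p$ is $S(p)=|\Pi(p)|/\sqrt{p(1-p)}$, so

$$S(p)\le K\sqrt{2\min(p,1-p)}. \tag{13}$$

We use two classical facts about a polynomial of degree at most $j$ that is bounded by one on $[-1,1]$ (Rivlin, 1990). Its derivative is bounded there by $j^2$, and its absolute value at $|x|\ge1$ is at most $(2|x|)^j$. Apply the first fact to $\Pi$ and the second to $\pi-\pi_{I_i}$, recalling that $\pi$ has mean zero. This gives

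$$\max_pS(p)\ge\frac K{(\nu+1)^2},\qquad K\ge\frac12\Bigl(\frac{h_i}4\Bigr)^{\nu}\|\pi\|_\infty . \tag{14}$$

The $F$-score is $\varepsilon_0S(p)/d^2$. Part (i) follows from (12) and (13), since $K\le9bw$ and $d$ is large. Part (iii) follows from (13) and the first inequality in (14). A long coordinate has $w'=w$ and $h_i^{b/2}\ge V$, hence $h_i^\nu\ge V^6$. Part (ii) now follows from (12) and (14). ∎

## Appendix E. Lemma 5 proof

In this appendix put

$$a=(40960\,\Gamma^2/\delta)^2\tau^2,\qquad\lambda(B)=20\sigma/\sqrt{|B|},\qquad\theta(B)=8\Gamma\lambda(B).$$

Then $a\ge1/m$ and

$$2048\,\Gamma^2\lambda(B)/\delta\le\sqrt{a/|B|}. \tag{15}$$

An unbroken block has $V^6\ge(1-\delta)^{6b}\ge1/2$. We use four terms.

- A block is *fresh* at a node if its damage is at most $\theta$.
- A node is *busy* if some exposure exceeds $4\lambda$.
- A node is *calm* if all exposures are at most $4\theta$. A node that is not busy is calm.
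- A busy node of volume at least $2a$ is *unlucky* if its drawn features miss all long coordinates of the first block of maximal exposure.

Stop each path at the first node that is a leaf, is unlucky, or has volume below $2a$. These nodes form the required family, and (ii) follows from Lemma 1(iii).

*Step 1: the split at a busy node.* Let $B$ be a busy node strictly above the stopping node, and suppose it has at least three fresh blocks. Any split leaves two fresh blocks untouched. The function $G$ has an odd factor in each coordinate of $J$. By (11), its mean on $B$ and on each side is at most $4\theta^2$ in absolute value. Hence $S_G\le4\theta^2$ for every split. By (15), $8\theta^2\le\lambda/5$.

The chosen split has at least half of the largest admissible $\hat\Delta$ on the drawn coordinates. This is immediate for the Gini version. For the entropy version, note that $|f_B|\le\varepsilon_0+4\theta^2\le1/10$. By accuracy, the proportion $\hat p$ of positive labels in $B$ lies in $[1/4,3/4]$. Thus

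$$2(x-\hat p)^2\le\mathrm{KL}(x\,\|\,\hat p)\le\tfrac{16}3(x-\hat p)^2\qquad(0\le x\le1),$$

and the split with the largest information gain has at least $3/8$ of the largest $\hat\Delta^2$.

Let $s^*$ be the largest $F$-score on the drawn coordinates. Since $B$ is not unlucky, Lemma 4(ii) shows that $s^*$ is at least the maximal exposure. In particular $s^*>4\lambda$. A split attaining $s^*$ is admissible, by Lemmas 4(iii) and 1(ii). Lemma 1(i) now shows that the chosen split has

$$S_F\ge s^*/2-\lambda\ge s^*/4 .$$

This has two consequences.

- **(A)** By Lemma 4(iii), $\delta\le p\le1-\delta$. The split lies in a block, and that block is broken in both children.
- **(B)** If that block was fresh, then $s^*\le4\theta$ by Lemma 4(i), so $B$ is calm.

*Step 2: few blocks are broken.* We prove two statements by induction along a path, up to and including its stopping node. At most one unbroken block is not fresh, and at most $k/20$ blocks are broken. Both hold at the root. Together they supply the three fresh blocks needed in Step 1.

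At a node that is not busy, every block has $wV^6\le4\Gamma\lambda$, so every unbroken block is fresh. The split changes at most one block, and $\theta$ increases along the path. At a busy node, the only block that changes becomes broken, by (A). In both cases the first statement passes to the children.

For the second statement, divide the path so far into stretches, each starting at a calm node. The root is calm. By (B), no fresh block is cut at a node that is not calm. So at most two blocks become broken during a stretch: the one cut at its first node, and the one that was unbroken but not fresh there.

Suppose a block becomes broken between consecutive calm nodes $B_1\supset B_2$ of volume at least $2a$. It has $V\ge1/2$ at $B_1$, and $\delta V^6\le4\Gamma\theta(B_2)=32\Gamma^2\lambda(B_2)$ at $B_2$. By (15),

$$\frac{|B_2|}{|B_1|}\le\Bigl(\frac{2048\,\Gamma^2\lambda(B_2)}\delta\Bigr)^{1/6}\le\Bigl(\frac a{|B_2|}\Bigr)^{1/12},
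\qquad\text{so}\qquad
\frac{|B_2|}a\le\Bigl(\frac{|B_1|}a\Bigr)^{12/13}.$$

The ratio $|B|/a$ starts at most at $n$ and is at least $2$ at these nodes. So there are at most $13\log\log_2n$ such stretches. Counting the last stretch separately, the number of broken blocks is at most

$$26\log\log_2n+2\le k/20$$

for large $k$. This completes the induction and proves (i).

*Step 3: unlucky nodes.* Fix a point and follow its path. By (A), each busy node passed before stopping multiplies the volume by at most $1-\delta$. The path therefore meets at most $2+\delta^{-1}\log n$ busy nodes up to and including the stopping node. Given the past, each is unlucky with probability at most $e^{-k/4}$, by (7). A union bound and integration over the point give (iii). ∎

## Appendix F. Theorem 2 proof

*Choice of $\chi_0$.* Let $N=2^{D/3}$. Consider decision trees on $\{\pm1\}^D$ that query single bits and have halfspace classifiers in their leaves. Let $\mathcal H$ be the class of weighted votes of such trees with at most $N$ leaves in total.

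There are at most $(CD)^N$ choices of shapes and queried bits. By Sauer's lemma, there are at most $(2^D+1)^{D+1}$ classifiers for each leaf, and at most $(2^D+1)^{N+1}$ votes of given trees. Hence $\log|\mathcal H|\le CD^2N$.

Choose the $2^{D-k}\ge2^{D/2}$ values of $\chi_0$ as independent fair signs. For a fixed $H\in\mathcal H$, Hoeffding's inequality gives

$$\Pr\Bigl(2^{-D}\sum_\omega\chi(\omega)H(\omega)>\varepsilon_0\Bigr)\le\exp\bigl(-\varepsilon_0^2\,2^{D/2}/2\bigr).$$

For $k\ge k_0(\varepsilon)$, a union bound lets us fix $\chi_0$ so that

$$2^{-D}\sum_\omega\chi(\omega)H(\omega)\le\varepsilon_0\quad\text{for all }H\in\mathcal H. \tag{16}$$

This choice does not depend on $n$ or $M$.

The function $f$ is smooth and bounded by one. The bound on its derivatives follows from the choice of $\psi$ and from $|P_j'|\le j^2$. The classifier $g_0(x)=\chi(\operatorname{sign}x_1,\dots,\operatorname{sign}x_D)$ is constant on orthants and satisfies

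$$E[fg_0]\ge(1-\varepsilon_0)^2-\varepsilon_0\ge1-\varepsilon . \tag{17}$$

So $L(g_0)\le\varepsilon$.

**Proof of (a).** All bags are accurate except with probability $2M3^{-d}\le\varepsilon_0$. Condition on accurate bags.

In each model tree, replace any subtree rooted at an unlucky node of Lemma 5 by a constant leaf. Let $\tilde g$ be the resulting vote. By Lemma 5(iii),

$$\Pr\bigl(\tilde g(X)\ne\hat g(X)\bigr)\le CMd^4e^{-k/4}\log n\le\varepsilon_0 .$$

Let $O(X)$ be the set of $2^D$ points obtained from $X$ by changing the signs of its first $D$ coordinates. Let $W$ be a node of the family in Lemma 5. At most $D/20$ coordinates belong to its broken blocks, and the other block coordinates have $h_i>1-\delta$. Therefore

$$\Pr_X\bigl(O(X)\text{ meets }W\bigr)\le|W|\prod_{i\le D}\min(2,1/h_i)\le|W|\,2^{D/20}(1-\delta)^{-D}\le|W|\,2^{D/10}.$$

Each such node meets at most $N_0$ leaves of the modified tree, whatever the pruning. Sum over the nodes and the trees. The expected total number of leaves of $\tilde g$ that meet $O(X)$ is at most

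$$MN_0\,2^{D/10}\le2^{D/4}.$$

Here we used that each of $M\log n$, $(d/\varepsilon)^C$ and $2^{24b}=2^{24D/k}$ is at most $2^{D/20}$ when $k\ge k_0(\varepsilon)$. By Markov's inequality, the number of these leaves exceeds $N$ with probability at most $2^{-D/12}\le\varepsilon_0$.

Identify $O(X)$ with $\{\pm1\}^D$. A split either queries one bit or sends all remaining points of $O(X)$ to the same child, in which case it can be deleted. A halfspace restricts to a halfspace. So if at most $N$ leaves meet $O(X)$, the restriction of $\tilde g$ belongs to $\mathcal H$.

Given $O(X)$, the point $X$ is uniform on it, and $G$ equals $\chi$ times a constant in $[0,1]$. By (16), $E[G\tilde g]\le2\varepsilon_0$. Replacing $\tilde g$ by $\hat g$ adds at most $2\varepsilon_0$, and the event that some bag is inaccurate adds at most $\varepsilon_0$. Since $|F|\le\varepsilon_0$, we obtain

$$E[f\hat g]\le6\varepsilon_0=2\varepsilon,$$

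which is (a).

**Proof of (b).** A regression model tree $\hat r$ satisfies $\hat r=\frac12\int_{-1}^1\operatorname{sign}(\hat r-t)\,dt$, and each integrand is a model tree. Part (a) with $M=1$ gives $E[f\hat r]\le2\varepsilon$. By linearity, $E[f\hat f]\le2\varepsilon$ for an average of any number of such trees. By (17), $Ef^2\ge1-2\varepsilon$. Hence

$$E(\hat f-f)^2\ge Ef^2-2E[f\hat f]\ge1-6\varepsilon .\qquad∎$$
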